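# Stabilizing the communication-hiding pipelined Conjugate Gradients algorithm by shifts: lower bounds for prescribed shifts and an order-optimal feedback rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifting the auxiliary recurrences of pipelined Conjugate Gradients (CG) can restore the accuracy that pipelining loses. Cools and Vanroose select a constant shift a posteriori. They also derive a variable shift algorithm, but give no rule for its shifts. This paper asks whether a variable shift can achieve anything that a constant shift cannot. We consider runs of at most $k$ iterations in which the step lengths vary, and the residual norm rises, by at most a fixed factor. Without shifts, the error propagation matrices of such runs have norm $O(k^3)$. We prove that no shift sequence fixed in advance improves this worst-case order, and that on a single diffusion problem every constant shift gives at least order $(k/\log k)^3$. In contrast, shifts computed by feedback from the CG coefficients, at $O(1)$ scalar operations per iteration, give the optimal order $k$. For unpreconditioned runs whose computed coefficients satisfy the same condition, we deduce a floating point bound on the residual gap. It has the form of the classic CG bound, with the norm of the iterates replaced by the length of their path. The constants do not depend on the condition number, but they are large.

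## 1. Introduction

On large parallel machines, the cost of solving a symmetric positive definite system $Ax=b$ by the Conjugate Gradient method [10] is often dominated by global reductions. The pipelined CG method of Ghysels and Vanroose [7] overlaps these with the sparse matrix-vector product (SPMV). The auxiliary recurrences that make the overlap possible amplify local rounding errors. As a result, the gap between the true and the recursive residual can be far larger than in classic CG [1, 6, 8, 9].

Several remedies have been proposed. Residual replacement [6] and the predict-and-recompute variants of Chen and Carson [3] spend additional SPMVs. The recurrences of Cools, Cornelis and Vanroose [4] avoid this cost, but their analysis does not include a stability bound in terms of the sizes of the local errors.

Cools and Vanroose [5] keep one SPMV per iteration and define the auxiliary vectors through $A-\sigma I$. They measure amplification by the largest norm $\psi_k$ of a product of local error propagation matrices. They choose $\sigma$ after a trial run so as to make $\psi_k$ small, with good results on their benchmarks. They also derive an algorithm with iteration-dependent shifts $\sigma_i$, which they do not test. We know of no rule for these shifts, and of no a priori guarantee for any nonzero choice.

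We ask whether a good constant shift always exists, and whether varying the shift can do more. We work with *$K$-regular* runs. These have step lengths $\alpha_i\ge1$, and squared residual norms $\gamma_i$ with $\alpha_i\gamma_i\le K\gamma_l$ for all $l\le i$. For fixed $K>1$ and runs of at most $k$ iterations, the answer is as follows.

| Choice of shifts | Worst-case $\psi$ |
|---|---|
| no shift | order $k^3$ |
| any sequence prescribed in advance | at least order $k^3$ (Theorem 3.1) |
| best constant, chosen a posteriori | at least order $(k/\log k)^3$ (Theorem 3.3) |
| feedback from the CG coefficients, given $K$ | order $k$, which is optimal (Theorem 4.5) |

The lower bounds hold even for $K=1.01$. Theorem 4.6 turns the upper bound into a bound on the residual gap for regular unpreconditioned runs in floating point arithmetic.

Several tools are borrowed. Running the CG recurrence at a scalar shift is familiar from multi-shift solvers [11]. Convex hulls of reachable sets are standard in the theory of the joint spectral radius [13]. The example in Section 3.2 imitates a chirped mirror [14], and the coordinates in Section 4 are a form of Prüfer variables [12]. Carson [2] adapts $s$-step bases using computed CG coefficients, which is related in spirit.

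## 2. The variable shifted pipelined CG algorithm

### 2.1. Local rounding error propagation matrices

Alg. 1 is the variable shift algorithm of [5] without preconditioner. Any real shifts are allowed.

> **Algorithm 1.** Set $r_0=b-Ax_0$, $w_0=Ar_0-\sigma_{-1}r_0$ and $p_{-1}=s_{-1}=z_{-1}=0$. For $i=0,1,\dots$:
>
> 1. Compute $\gamma_i=(r_i,r_i)$ and $\delta=(w_i+\sigma_{i-1}r_i,r_i)$, overlapped with $Aw_i$.
> 2. Set $\beta_i=\gamma_i/\gamma_{i-1}$ and $\alpha_i=(\delta/\gamma_i-\beta_i/\alpha_{i-1})^{-1}$, with $\beta_0=0$ and $\alpha_0=\gamma_0/\delta$.
> 3. Choose $\sigma_i$ and set $\Delta_i=\sigma_i-\sigma_{i-1}$.
> 4. $p_i=r_i+\beta_ip_{i-1}$ and $s_i=w_i+\beta_is_{i-1}-\Delta_ip_i$.
> 5. $z_i=Aw_i+\beta_iz_{i-1}-\Delta_i(s_i+\sigma_ip_i)$.
> 6. $x_{i+1}=x_i+\alpha_ip_i$ and $w_{i+1}=w_i-\alpha_iz_i-\Delta_ir_i$.
> 7. $r_{i+1}=r_i-\alpha_is_i-\alpha_i\sigma_ip_i$.

In finite precision all symbols denote computed quantities, and $\delta_i^p,\delta_i^s,\dots$ are the local errors in lines 4–7. The exceptions are $\beta_i$ and $\Delta_i$. These denote the exact quotient and difference of stored numbers, and their rounding is included in the local errors. Define the gaps
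$$f_i=b-Ax_i-r_i,\quad g_i=(A-\sigma_iI)p_i-s_i,\quad h_i=(A-\sigma_{i-1}I)r_i-w_i,\quad j_i=As_i-z_i .$$
Substituting the recurrences gives
$$\begin{aligned}
g_i&=\beta_ig_{i-1}+h_i+(A-\sigma_{i-1}I)\delta_i^p-\delta_i^s,\\
j_i&=\beta_ij_{i-1}-\Delta_ig_i+A\delta_i^s-\delta_i^z,\\
h_{i+1}&=h_i-\alpha_i(j_i+\sigma_ig_i)+(A-\sigma_iI)\delta_i^r-\delta_i^w,\\
f_{i+1}&=f_i-\alpha_ig_i-A\delta_i^x-\delta_i^r .
\end{aligned}\tag{2.1}$$
With $\pi_i=(f_i,g_{i-1},h_i,j_{i-1})$, this reads $\pi_{i+1}=P_i\pi_i+\epsilon_i$, where $\epsilon_i$ collects the local errors. The $4\times4$ matrix $P_i$ is the one in [5], and it has the same form when a preconditioner is used. Following [5], put
$$\mathbf P_{l,i}=P_i\cdots P_l,\qquad \psi_k=\max_{1\le l\le k}\|\mathbf P_{l,k}\|_2 .$$

To study these matrices we treat the gaps as scalars and set $J_i=j_i+\sigma_ig_i$. The homogeneous system becomes
$$J_i=\beta_iJ_{i-1}+\sigma_{i-1}h_i,\quad h_{i+1}=h_i-\alpha_iJ_i,\quad g_i=\beta_ig_{i-1}+h_i,\quad f_{i+1}=f_i-\alpha_ig_i.\tag{2.2}$$
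The shift $\sigma_{i-1}$ thus acts together with $\alpha_i$ and $\beta_i$, which are unknown when it is chosen. A *feedback rule* computes $\sigma_i$ from the coefficients of iterations $0,\dots,i$.

### 2.2. Regular runs

A run with iterations $0,\dots,k$ is *$K$-regular* if
$$\alpha_i\ge1\quad\text{and}\quad 0<\alpha_i\gamma_i\le K\gamma_l\qquad(0\le l\le i\le k).$$
The first condition fixes the scaling of $A$. In exact arithmetic with $\|A\|=1$, every run is $\kappa(A)$-regular, because $\alpha_i\gamma_i\le\|x-x_l\|_A^2\le\kappa(A)\gamma_l$. However, $K$ can be much smaller than $\kappa(A)$.

For a $K$-regular run define
$$\tau_i=\frac{\min_{l\le i}\gamma_l}{\gamma_i}\in[1/K,1],\qquad \lambda_i=\frac{\min_{l\le i}\gamma_l}{\min_{l<i}\gamma_l}\in(0,1],\qquad a_i=\frac{\alpha_i}{\tau_i}\in[1,K].$$
In the variables $\hat J_i=\tau_iJ_i$ and $\hat g_i=\tau_ig_i$, Eq. (2.2) reads
$$\hat J_i=\lambda_i\hat J_{i-1}+\tau_i\sigma_{i-1}h_i,\quad h_{i+1}=h_i-a_i\hat J_i,\quad \hat g_i=\lambda_i\hat g_{i-1}+\tau_ih_i,\quad f_{i+1}=f_i-a_i\hat g_i.\tag{2.3}$$
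Throughout, $c$ and $C$ denote positive constants that depend only on $K$. Without shifts $|\hat J_i|$ is nonincreasing, and three summations give $\psi_k\le Ck^3$.

Our lower bounds use one family of problems. Given $\alpha_0,\dots,\alpha_k\in[1,K]$, let $e_0,\dots,e_k$ be the unit vectors, put $e_{k+1}=0$, and take
$$A=\sum_{i=0}^k\alpha_i^{-1}(e_i-e_{i+1})(e_i-e_{i+1})^T,\qquad b=e_0,\qquad x_0=0 .$$
This is a one-dimensional diffusion problem with $\|A\|\le4$. By induction, exact CG has $r_i=e_i$, $p_i=e_0+\dots+e_i$, the given step lengths, and $\beta_i=1$ for $1\le i\le k$. We call this a *diffusion run*. It is $K$-regular.

On a diffusion run, the initial vector $\pi_1=(0,1,0,-\sigma_0)$ gives $J_i=h_i=0$ and $g_i=1$ for all $i\ge1$. Hence, whatever the shifts,
$$\psi_k\ge k/\sqrt{1+\sigma_0^2}.\tag{2.4}$$

## 3. Numerical stability analysis for shifts chosen without feedback

### 3.1. Prescribed shift sequences

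The first result covers constant shifts, cyclic shifts, and any other sequence fixed before the run.

**Theorem 3.1.** *Let $K>1$ and $k\ge4$. For every real shift sequence there is a diffusion run with step lengths in $[1,K]$ and last index $i\le k$ such that*
$$\sum_{l=1}^i|(\mathbf P_{l,i})_{14}|\ge ck^4 .$$
*In particular, $\psi_i\ge ck^3$.*

*Proof.* Add inputs $d_l\in[-1,1]$, for $l\ge1$, to the first equation of (2.2):
$$J_l=J_{l-1}+\sigma_{l-1}h_l+d_l .$$
Let all variables vanish for $l\le0$. Then $f_{i+1}=\sum_l(\mathbf P_{l,i})_{14}d_l$. Let $B$ be the maximum of $|f_{i+1}|$ over $i\le k$, all inputs, and all step lengths in $[1,K]$. We must show $B\ge ck^4$.

Let $\Omega_i$ be the convex hull of all reachable points $(h_i,J_i)$. It is symmetric about the origin. Let $S_i$ be its area, and let $H_i$ and $W_i$ be the maxima of $|h|$ and $|J|$ on it. Thus $S_i\le4H_iW_i$.

*Step 1: growth of the area.* Apply the shears $(h,J)\mapsto(h-\alpha J,J)$ to $\Omega_i$ for all $\alpha\in[1,K]$. In the union of the images, the section at height $J$ is longer by $(K-1)|J|$. The area therefore grows by at least $(K-1)W_i^2$. The next shear, $(h,J)\mapsto(h,J+\sigma_ih)$, preserves area because $\sigma_i$ is the same for all trajectories. The input then adds a vertical segment of length 2. Hence
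$$S_{i+1}\ge S_i+(K-1)W_i^2+4H_{i+1}.\tag{3.1}$$
Since $W^2+H\ge(WH)^{2/3}$, two applications of Eq. (3.1) give $S_{i+2}\ge S_i+cS_i^{2/3}$. Also $W_1=1$, so $S_2\ge K-1$. It follows that
$$S_i\ge ci^3\qquad(i\ge2).\tag{3.2}$$

*Step 2: a bound on $H_i$.* This step is an interpolation of Landau–Kolmogorov type. Fix a trajectory, an index $2\le i\le k-1$ and an integer $n\ge1$. By Eq. (3.1), $\sum_{l<i}W_l^2\le S_i/(K-1)$. The Cauchy–Schwarz inequality then gives
$$|h_l-h_i|\le E:=K\sqrt{4nS_i/(K-1)}\qquad(i-4n\le l\le i).$$

Suppose that $h_i>2E$. The case $h_i<-2E$ is symmetric. On this window, $g_l$ increases by at least $h_i/2$ per step. Depending on the sign of $g_{i-2n}$, either $g_l\ge nh_i/2$ on $[i-n,i]$, or $g_l\le-nh_i/2$ on $[i-4n,i-3n]$. In both cases $f$ changes by at least $n^2h_i/2$, and this change is at most $2B$. Thus
$$H_i\le C\bigl(\sqrt{nS_i}+B/n^2\bigr).$$

Taking differences of $f$ gives $|g_i|\le2B$, $|h_i|\le4B$ and $|J_i|\le8B$. Hence $S_i\le128B^2$. The choice $n=\lceil(B^2/S_i)^{1/5}\rceil$ now yields $H_i\le CB^{1/5}S_i^{2/5}$.

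*Step 3: conclusion.* We obtain $W_i\ge S_i/(4H_i)\ge cS_i^{3/5}B^{-1/5}$. By Eq. (3.1),
$$S_{i+1}\ge S_i\bigl(1+c(S_i/B^2)^{1/5}\bigr).$$
Since $S_i/B^2\le128$, this implies $S_{i+1}^{-1/5}\le S_i^{-1/5}-cB^{-2/5}$. Sum over $\lceil k/2\rceil\le i\le k-1$ and use Eq. (3.2). The result is $kB^{-2/5}\le Ck^{-3/5}$, that is, $B\ge ck^4$. ∎

The theorem has a direct meaning for the residual gap. On a diffusion run, $\|A\|\ge1/K$ and $\|w_l\|\ge1/K$ for $l\ge1$. For small $\epsilon$, SPMV errors $\delta_l^z=-\epsilon d_le_0/(2K^2)$ therefore obey the usual bound $\epsilon\|A\|\|w_l\|$. They change the coefficients by $O(\epsilon)$. With the worst signs $d_l$, they produce a gap of at least $c\epsilon k^4$ to first order in $\epsilon$.

### 3.2. Constant shifts selected a posteriori

The procedure of [5] chooses a constant $\sigma$ after seeing the run, so Theorem 3.1 does not apply to it. We now construct one run that is bad for all $\sigma$ simultaneously.

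On a diffusion run, iteration $i$ maps $(h_i,J_{i-1})$ to $(h_{i+1},J_i)$ by the matrix
$$T(\alpha_i)=\begin{pmatrix}1-\alpha_i\sigma&-\alpha_i\\ \sigma&1\end{pmatrix},$$
which has determinant 1. A *word* is a finite sequence of step lengths in $[1,K]$. Its *gain* at $\sigma$ is the spectral radius of the corresponding product of these matrices.

**Lemma 3.2.** *There are $t_*,\nu>0$, depending only on $K>1$, with the following properties.*

*(a) For each $0<t\le t_*$, some word of length at most $C/\sqrt t$ has gain at least $1+\nu$ for all $\sigma\in[t/(1+\nu),t]$.*

*(b) There is a finite list of words such that, for each $\sigma\ge t_*$, one of them has gain at least $1+\nu$.*

*Proof.* The gain exceeds 1 when the trace exceeds 2 in modulus. For $0<\alpha\sigma<4$, put $\cos\theta=1-\alpha\sigma/2$ with $\theta\in(0,\pi)$. Then
$$T(\alpha)^n=\cos(n\theta)\,I+\frac{\sin n\theta}{\sin\theta}\bigl(T(\alpha)-\cos\theta\,I\bigr).$$
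Take $n_1$ copies of a step length $\alpha'$, followed by $n_2$ copies of $\alpha''\ne\alpha'$, with angles $\theta_1$ and $\theta_2$. Put $\phi_m=n_m\theta_m$, $q_1=(1/\alpha'-\sigma/4)^{1/2}$ and $q_2=(1/\alpha''-\sigma/4)^{1/2}$. Multiplying out, half the trace equals
$$\cos(\phi_1+\phi_2)-\frac{(q_1-q_2)^2}{2q_1q_2}\sin\phi_1\sin\phi_2.\tag{3.3}$$

For (a), take $\alpha'=1$, $\alpha''=K$, $n_1=\lceil\pi/(2\sqrt t)\rceil$ and $n_2=\lceil\pi/(2\sqrt{Kt})\rceil$. As $t\to0$ and $\sigma/t\to1$, both angles $\phi_m$ tend to $\pi/2$. Hence (3.3) tends to $-(K+1)/(2\sqrt K)<-1$.

For (b), the word $(1)$ serves all $\sigma\ge5$. By continuity and compactness, it suffices to find a word of gain greater than 1 for each single $\sigma\in[t_*,5]$. If $\sigma>4/K$, take the word $(K)$. Otherwise take $\alpha'=1$ and $n_1=1$, and choose $\alpha''\in(1,K)$ such that $\theta_2/\pi$ is irrational. We can then choose $n_2$ so that $\phi_2$ is arbitrarily close to $\pi-\theta_1$ modulo $2\pi$. This makes (3.3) smaller than $-1$. Finally, decrease $\nu$ so that both statements hold. ∎

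**Theorem 3.3.** *Let $K>1$. For every sufficiently large $k$ there is a diffusion run with step lengths in $[1,K]$ such that*
$$\psi_k\ge c\,(k/\log k)^3\qquad\text{for every constant shift }\sigma\in\mathbb R .$$

*Proof.* Put $N=\lceil12\log k/\log(1+\nu)\rceil$ and $t_0=(C_1\log k/k)^2$. Take the words from (b), and the words from (a) for all $t=t_*(1+\nu)^{-m}\ge t_0$ with $m\ge0$ an integer. Repeat each word $N$ times and concatenate the results. By a geometric sum, the total length is at most $CN(1+t_0^{-1/2})$. This is at most $k/2$ if $C_1=C_1(K)$ and $k$ are large. Use this sequence as $\alpha_1,\alpha_2,\dots$, and set all other step lengths to 1. Write $T_{l,i}=T(\alpha_i)\cdots T(\alpha_l)$.

First let $\sigma\ge t_0$. Then $\|T_{l,i}\|\ge k^{12}$ for some $1\le l\le i<k$. We have $T_{l,i}=T_{i+1,k}^{-1}T_{l,k}$, and a $2\times2$ matrix of determinant 1 has the same norm as its inverse. So one of $T_{l,k}$ and $T_{i+1,k}$ has norm at least $k^6$. Since $J=j+\sigma g$, both norms are at most $(1+\sigma)\psi_k$. Moreover $(P_k)_{33}=1-\sigma$. Hence
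$$\psi_k\ge\max\{k^6/(1+\sigma),\ \sigma-1\}\ge k^3/2 .$$

Now let $\sigma\le t_0$. Apply the last $n=\lfloor t_0^{-1/2}\rfloor$ iterations to the vector $(0,0,0,1)$, and number them $0,\dots,n-1$. Their step lengths are 1. If $\sigma\le0$, then $J_m\ge1$. If $0<\sigma\le n^{-2}$, induction gives $0\le-h_m\le m$ and $1\ge J_m\ge1-\sigma m(m+1)/2\ge1/2$. In both cases $-h_m\ge m/2$ and $-g_m\ge m(m+1)/4$. The final value of $f$ is therefore at least $(n^3-n)/12$. ∎

## 4. Shifted pipelined Conjugate Gradients with feedback shift

No shift changes the determinant of the $(h,J)$ recurrence. A feedback rule can, however, track the shape of the error ellipse and undo each distortion after it has occurred.

Let $\iota$ be the imaginary unit. For $\operatorname{Im}\zeta>0$, $a>0$ and $m=1-a\zeta$, direct calculation gives
$$J-\frac\zeta m(h-aJ)=\frac{J-\zeta h}{m},\qquad \operatorname{Im}\frac\zeta m=\frac{\operatorname{Im}\zeta}{|m|^2}.\tag{4.1}$$

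### 4.1. A simple rule for slowly varying residuals

We first show the mechanism in a case with small constants. Set $\zeta_0=\frac3{8K}+\iota$ and
$$\zeta_i^+=\frac{\zeta_i}{1-\alpha_i\zeta_i},\qquad \sigma_i=\frac3{8K}-\operatorname{Re}\zeta_i^+,\qquad \zeta_{i+1}=\beta_{i+1}\zeta_i^++\sigma_i.\tag{4.2}$$

**Proposition 4.1.** *Suppose that $1\le\alpha_i\le K$ for $i\ge0$ and $|\beta_i-1|\le1/(8K)$ for $i\ge1$. With the shifts (4.2), every solution of Eq. (2.2) satisfies*
$$\|(h_i,J_i)\|\le7K^2\sqrt{\gamma_i/\gamma_l}\;\|(h_l,J_l)\|\qquad(0\le l\le i).$$

*Proof.* Write $\zeta_i=\xi_i+\iota/V_i$. By Eq. (4.1), the quadratic form
$$V_i|J_i-\zeta_ih_i|^2=V_i(J_i-\xi_ih_i)^2+h_i^2/V_i$$
is multiplied by exactly $\beta_{i+1}$ in each step. We show by induction that $\xi_i\in[\frac1{4K},\frac1{2K}]$ and $V_i\in[\frac89,\frac92K^2]$.

The number $m=1-\alpha_i\zeta_i$ has real part at least $1/2$, so $0<\operatorname{Re}(1/m)\le2$. Since $\zeta_i^+=(1/m-1)/\alpha_i$, we get $|\operatorname{Re}\zeta_i^+|\le1$. The claim for $\xi_{i+1}=\frac3{8K}+(\beta_{i+1}-1)\operatorname{Re}\zeta_i^+$ follows. Next,
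$$\beta_{i+1}V_{i+1}=(1-\alpha_i\xi_i)^2V_i+\alpha_i^2/V_i .$$
The right side is at least $2\alpha_i(1-\alpha_i\xi_i)\ge1$. It is at most $(1-\frac{3\alpha_i}{8K})\frac92K^2+\frac98\alpha_i^2\le(1-\frac1{8K})\frac92K^2$. This proves the claim for $V_{i+1}$.

The form has determinant 1 and trace at most $7K^2$. Its eigenvalues therefore lie in $[1/(7K^2),7K^2]$, and the bound follows. ∎

The map $(h_l,J_l)\mapsto(h_i,J_i)$ has determinant $\gamma_i/\gamma_l$ for any shifts. The rule (4.2) is thus within a factor $7K^2$ of the best possible for this map. It does not control the running sum $g_i$, and on regular runs that meet its hypotheses it yields only $\psi_k\le Ck^2$. The general rule steers $g_i$ as well, and needs no extra assumption on $\beta_i$.

### 4.2. Derivation of the general rule

From now on $K\ge2$ is an integer, and each constant $C$ is bounded by a fixed power of $K$. Put
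$$L=32K^3,\qquad \eta=\frac1{32KL},\qquad R_-=\eta^{-1},\qquad R_+=\eta^{-4}.$$
The rule stores scalars $\xi_i\in\mathbb R$, $R_i>0$ and $\Gamma_i\in\mathbb C$. Initially $\sigma_{-1}=\xi_0=\Gamma_0=0$ and $R_0=R_-$. For $i\ge1$ it computes
$$\begin{gathered}
\zeta_i=\lambda_i\xi_{i-1}+\tau_i\sigma_{i-1}+\iota R_{i-1}^{-2},\qquad m_i=1-a_i\zeta_i=|m_i|e^{-\iota\theta_i},\\
\xi_i=\operatorname{Re}(\zeta_i/m_i),\qquad R_i=|m_i|R_{i-1},\qquad \Gamma_i=e^{\iota\theta_i}(\Lambda_i\Gamma_{i-1}+\tau_iR_{i-1}).
\end{gathered}\tag{4.3}$$
Here $\theta_i\in(0,\pi)$, and $\Lambda_i$ multiplies the real part of a complex number by $\lambda_i$. These scalars define the coordinates
$$X_i=h_{i+1}/R_i,\qquad Y_i=R_i(\hat J_i-\xi_ih_{i+1}),\qquad Z_i=\hat g_i-X_i\operatorname{Re}\Gamma_i-Y_i\operatorname{Im}\Gamma_i .$$

**Lemma 4.2.** *For any shifts, $X_i^2+Y_i^2+Z_i^2$ is nonincreasing along solutions of Eq. (2.3).*

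*Proof.* Put $U=X_{i-1}+\iota\lambda_iY_{i-1}$. By Eq. (2.3), $U=\iota R_{i-1}(\hat J_i-\zeta_ih_i)$. By Eq. (4.1), $\zeta_i/m_i=\xi_i+\iota R_i^{-2}$ and
$$X_i+\iota Y_i=\iota R_i\bigl(\hat J_i-(\zeta_i/m_i)h_{i+1}\bigr)=e^{\iota\theta_i}U .$$
Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product on $\mathbb C=\mathbb R^2$. Then
$$\hat g_i=\lambda_iZ_{i-1}+\langle\Lambda_i\Gamma_{i-1}+\tau_iR_{i-1},U\rangle=\lambda_iZ_{i-1}+\langle\Gamma_i,X_i+\iota Y_i\rangle .$$
Hence $Z_i=\lambda_iZ_{i-1}$. The claim follows from $0<\lambda_i\le1$. ∎

It remains to choose shifts that keep $\xi_i$, $R_i$, $1/R_i$ and $\Gamma_i$ bounded. By Eq. (4.3), $\Gamma$ rotates by roughly $R^{-2}$ per iteration and is pushed to the right by roughly $R$. The plan is to wait until $\Gamma$ points to the left and then raise $R$. This stalls the rotation and pushes $\Gamma$ towards the origin.

A *block* starting at index $i_0$ consists of the $L$ shifts
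$$\sigma_i=\tfrac12(d\eta-\xi_i),\qquad i_0\le i<i_0+L .$$
It is *falling* if $d=1$ and *rising* if $d=-1$.

> **Algorithm 2 (feedback shifts).** Repeat the following cycle, making all tests between blocks. If the cycle starts at index $i_0$, put $\phi_i=\arg\Gamma_{i_0}+\theta_{i_0+1}+\dots+\theta_i$, with $\arg0=0$.
>
> 1. While $\phi_i$ is not within $\pi/6$ of $\pi$ modulo $2\pi$, perform a rising block if $R_i<R_-$ and a falling block otherwise.
> 2. Perform rising blocks until $R_i\ge R_+$.
> 3. Perform falling blocks until $R_i\le R_-$.

The rule takes $O(1)$ scalar operations per iteration. It adds no vector operation and no communication to Alg. 1.

### 4.3. Analysis of local rounding error propagation

Throughout this subsection the run is $K$-regular.

**Lemma 4.3.** *Suppose that a block starts with $|\xi_{i_0}|\le2\eta$ and $R_{i_0}\ge e^{-0.1}R_-$. Then, for $i_0<i\le i_0+L$,*
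$$|\xi_i|\le2\eta,\qquad |\log(R_i/R_{i_0})|\le0.1,\qquad \tfrac12R_{i-1}^{-2}\le\theta_i\le2KR_{i-1}^{-2}.$$
*Moreover, $-d\log(R_{i_0+L}/R_{i_0})\ge\eta$.*

*Proof.* We have
$$\operatorname{Re}\zeta_i=(\lambda_i-\tau_i/2)\xi_{i-1}+\tau_id\eta/2,\qquad |\lambda_i-\tau_i/2|\le1-\tau_i/2\le1-\tfrac1{2K}.$$
Assume the first two claims up to index $i-1$. Then $|\operatorname{Re}\zeta_i|\le2\eta-\eta/(2K)$ and $R_{i-1}^{-2}\le2\eta^2$. Hence $|\zeta_i|\le2.1\eta$ and $|a_i\zeta_i|\le10^{-3}$. Use $\zeta_i/m_i-\zeta_i=a_i\zeta_i^2/m_i$, and $|\log(1-u)+u|\le|u|^2$ for $|u|\le1/2$. This gives, with a factor 2 to spare,
$$|\xi_i-\operatorname{Re}\zeta_i|\le10K\eta^2,\qquad |\log(R_i/R_{i-1})+a_i\operatorname{Re}\zeta_i|\le10K^2\eta^2.\tag{4.4}$$
Since $10K\eta^2\le\eta/(2K)$, we get $|\xi_i|\le2\eta$. Each step changes $\log R$ by at most $3K\eta$, and $3K\eta L<0.1$. The bounds on $\theta_i$ follow from $\tan\theta_i=a_iR_{i-1}^{-2}/\operatorname{Re}m_i$.

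For the last claim, put $v_{i_0}=d\xi_{i_0}/\eta$ and $v_i=d\operatorname{Re}\zeta_i/\eta$ for $i>i_0$. Up to an error of at most $10K\eta$ per step,
$$v_i=\lambda_iv_{i-1}+\tfrac{\tau_i}2(1-v_{i-1}).$$
Let $v_i^*$ solve this recurrence exactly, with $v_{i_0}^*=0$. Then $v_i^*\in[0,1]$ and $v_{i-1}^*+v_i^*\ge1/(2K)$. Summing over the block gives $\sum v_i^*\ge L/(4K)=8K^2$.

The recurrence contracts by the factor $1-1/(2K)$, so
$$|v_i-v_i^*|\le2\bigl(1-\tfrac1{2K}\bigr)^{i-i_0}+20K^2\eta .$$
Hence $\sum|v_i-v_i^*|\le5K$, and $\sum a_iv_i\ge8K^2-5K^2=3K^2$. By Eq. (4.4),
$$-d\log(R_{i_0+L}/R_{i_0})\ge3K^2\eta-10K^2\eta^2L\ge\eta .\qquad∎$$

**Lemma 4.4.** *Under Alg. 2, $|\xi_i|\le2\eta$, $R_-/2\le R_i\le2R_+$ and $|\Gamma_i|\le C$ for all $i$.*

*Proof.* The condition $|\log(R/R_-)|\le0.1$ holds initially. By Lemma 4.3, each block of phase 1 preserves it, and phase 3 restores it. So Lemma 4.3 applies to every block, and the bounds on $\xi_i$ and $R_i$ follow.

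*The angles.* A block that starts at the value $R$ advances $\phi$ by at most $3KL/R^2\le\eta/8$. Phase 1 therefore cannot skip its target arc, and it advances $\phi$ by less than $2\pi$. In this phase $R_i\le2R_-$ and $\theta_i\ge\eta^2/8$. So it has at most $51\eta^{-2}$ iterations.

In each of phases 2 and 3, the starting values of consecutive blocks differ by a factor of at least $e^\eta$. Each phase thus has at most $1+\eta^{-1}\log(2R_+/R_-)$ blocks. Each advances $\phi$ by at most $(\eta/8)/(1-e^{-2\eta})\le1/8$. Since $\pi/6+1/4<\pi/3$, we have $\cos\phi_i\le-1/2$ throughout both phases.

*The pushes.* Let a cycle have $N$ iterations. Put $F_i=\tau_iR_{i-1}$ and $S=\sum F_i$, where all sums run over the cycle. Then $N,S\le C$. Phase 1 contributes at most $102\eta^{-3}$ to $S$. The first iteration of phase 3 has $F_i\ge R_+/K=32L\eta^{-3}$. Therefore
$$\sum F_i\cos\phi_{i-1}\le(102-16L)\eta^{-3}\le-2.\tag{4.5}$$

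*The effect on $\Gamma$.* Put $G=|\Gamma_{i_0}|$ and $\Gamma_i'=\Lambda_i\Gamma_{i-1}$. Let $D_i=|\Gamma_{i-1}|^2-|\Gamma_i'|^2$ and $D=\sum D_i$. Since $(1-\lambda_i)^2\le1-\lambda_i^2$, we have $|\Gamma_i'-\Gamma_{i-1}|\le\sqrt{D_i}$. Comparison with a pure rotation gives
$$|\Gamma_i'-Ge^{\iota\phi_{i-1}}|\le\sqrt{ND}+S .$$
Sum the identity $|\Gamma_i|^2=|\Gamma_{i-1}|^2-D_i+2F_i\operatorname{Re}\Gamma_i'+F_i^2$ over the cycle, and use Eq. (4.5):
$$|\Gamma_{i_0+N}|^2\le G^2-4G-D+2S\sqrt{ND}+3S^2\le G^2-4G+(N+3)S^2.\tag{4.6}$$
Thus a complete cycle does not increase $|\Gamma|$ once $G$ exceeds a constant $C$. Within any cycle, complete or not, $|\Gamma_i|\le G+C$. Since $\Gamma_0=0$, the sequence $\Gamma_i$ is bounded by a constant $C$. ∎

**Theorem 4.5.** *On every $K$-regular run with the shifts of Alg. 2, the lower right $3\times3$ block of each $\mathbf P_{l,i}$ has norm at most $C$, and*
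$$\psi_k\le Ck .$$
*No feedback rule achieves a smaller worst-case order in $k$.*

*Proof.* By Lemma 4.4, $|\sigma_i|\le2\eta$, and the linear map $(g_i,h_{i+1},j_i)\mapsto(X_i,Y_i,Z_i)$ and its inverse have norm at most $C$. Lemma 4.2 then bounds the $3\times3$ block. The first row is bounded by summing $f_{i+1}=f_i-\alpha_ig_i$. Optimality follows from Eq. (2.4). ∎

### 4.4. The residual gap in finite precision

We use the standard floating point model without underflow or overflow. Let $\epsilon$ bound the relative error of scalar operations, including elementary functions. Let it also satisfy $\|\mathrm{fl}(Av)-Av\|\le\epsilon\|A\|\|v\|$. Define the path length
$$\ell_k=\sum_{i=0}^k\|\alpha_ip_i\| .$$

**Theorem 4.6.** *Run Alg. 1 with the shifts of Alg. 2, both in floating point arithmetic. Suppose that $\|A\|\le K$, that $k\ge1$, and that the computed $\alpha_i,\gamma_i$ for $0\le i\le k$ are $K$-regular. There is a constant $C$ such that, if $Ck\epsilon\le1$, then*
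$$\|b-Ax_{k+1}-r_{k+1}\|\le C\epsilon k\,(\|x_0\|+\ell_k).$$

*Proof.* We first check that Theorem 4.5 survives rounding in the rule. As long as the state is bounded as in Lemma 4.4, each stored value of $\xi_i$, $\log R_i$, $\Gamma_i$, $\phi_i$ and $\sigma_i$ differs by at most $\nu=C\epsilon$ from its exact update. Here the exact update is computed from the preceding stored values. We may assume that $\nu$ is smaller than any fixed negative power of $K$.

In Lemma 4.3, these errors fit into the spare factor 2 in Eq. (4.4). In Lemma 4.4, the stored angle drifts by at most $(N+1)\nu$, which fits into the margin $\pi/3-\pi/6-1/4$. The error in $\Gamma_i$ adds a complex number of modulus at most $\nu$ to $F_i$. In Eq. (4.6) this replaces $-4G$ by at most $-2G$, and $S$ by at most $S+1$. So the state stays bounded, by induction.

Replacing the exact update by the stored state changes the norm of $(X_i,Y_i,Z_i)$ by a factor of at most $1+C\nu$. Since $(1+C\nu)^k\le e$, the bounds of Theorem 4.5 remain valid.

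Now put $\pi_i'=(g_{i-1},h_i,j_{i-1})$ and $V_i=\|r_i\|+\|p_{i-1}\|$. By the definition of the gaps, $w_i$, $s_{i-1}$ and $z_{i-1}$ have norm at most $C(V_i+\|\pi_i'\|)$. Also $\alpha_i,\beta_i\le K$ and $|\sigma_i|\le1$. So all local errors in Eq. (2.1), except $\delta_i^x$, are at most $C\epsilon(V_i+\|\pi_i'\|)$. Furthermore, $\|\pi_0'\|\le C\epsilon V_0$ and $\|P_0\|\le C$.

Let $M=\max_{i\le k+1}\|\pi_i'\|$. The bound on the $3\times3$ blocks gives
$$M\le C\epsilon\sum_{i\le k}V_i+Ck\epsilon M .$$
From $r_i=p_i-\beta_ip_{i-1}-\delta_i^p$ and $\alpha_i\ge1$ we get $\sum_{i\le k}V_i\le C\ell_k$. The smallness of $k\epsilon$ then gives $M\le C\epsilon\ell_k$.

It also gives $\|x_i\|\le C(\|x_0\|+\ell_k)$. Hence $f_0$, $A\delta_i^x$, $\delta_i^r$ and $\alpha_ig_i$ all have norm at most $C\epsilon(\|x_0\|+\ell_k)$. Summing the last line of Eq. (2.1) completes the proof. ∎

The standard bound for classic CG is of order $\epsilon k\|A\|\max_i\|x_i\|$ [6, 8]. In exact arithmetic, the path length exceeds the distance travelled by at most a logarithmic factor.

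**Proposition 4.7.** *For a $K$-regular unpreconditioned run in exact arithmetic,*
$$\ell_k\le2K\sqrt{1+\log(k+1)}\;\|x_{k+1}-x_0\| .$$

*Proof.* The residuals are orthogonal and $p_i=\gamma_i\sum_{l\le i}r_l/\gamma_l$. Hence $\|\alpha_ip_i\|\le K\sqrt{(i+1)\gamma_i}$.

Put $y=\sum_{l\le k}(l+1)r_l$. Then $(y,p_i)\ge(i+1)^2\gamma_i/2$, and so $(y,x_{k+1}-x_0)\ge\|y\|^2/2$. It follows that $\|y\|\le2\|x_{k+1}-x_0\|$. By the Cauchy–Schwarz inequality, $\ell_k\le K\|y\|\bigl(\sum_{i\le k}1/(i+1)\bigr)^{1/2}$. ∎

On diffusion runs, both $\ell_k$ and $\|x_{k+1}\|$ have order $k^{3/2}$. The bound of Theorem 4.6 then has order $\epsilon k^{5/2}$, as for classic CG. Every prescribed shift sequence admits a first-order gap of order $\epsilon k^4$ on some run of this family.

## 5. Conclusion

The variable shift algorithm of Cools and Vanroose is more powerful than its constant shift version, and the gain comes from feedback. On regular runs, prescribed shifts leave the worst-case amplification at the unshifted order $k^3$. A constant shift tuned a posteriori gains at most a factor of order $\log^3k$. Feedback reduces the amplification to the optimal order $k$, with one SPMV and one overlapped reduction per iteration.

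The lower bounds are worst-case statements and do not contradict the benchmark results of [5]. Theorem 4.6 bounds the residual gap, not the rate of convergence. It assumes that the computed coefficients are regular, which can be checked during the run.

The constants for Alg. 2 are polynomial in $K$, but far too large to certify a double precision computation, and we report no experiments. The rule (4.2) has small constants under stronger hypotheses, and is the natural candidate for practical tests.
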